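# Anderson Mixing Does Not Accelerate Smooth Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic with condition number $\kappa$, Anderson mixing (AM) with full memory halves the gradient norm in $O(\sqrt\kappa)$ iterations. We show that this speed-up does not extend to general $L$-smooth strongly convex functions. Memory is unlimited, and the window, damping, regularization weight and mixing parameter $\beta_k\le 2/L$ may be chosen adaptively by any deterministic rule. Classical and Tikhonov-regularized AM with nonincreasing $\beta_k$ need $\Omega(\kappa/\log^3\kappa)$ iterations. The Stochastic Anderson Mixing method of Wei, Bao and Liu needs $\Omega(\kappa)$ iterations, even with exact gradients in dimension two. With any fixed nonscalar preconditioner, preconditioned mixing can be forced to coincide with preconditioned gradient descent for $\Omega(\kappa)$ iterations. Gradient descent matches the last two bounds, and matches the first up to the logarithmic factor.

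## 1 Introduction

Anderson mixing (AM) [2] extrapolates from past iterates, with coefficients obtained from a least-squares problem. We study its worst-case complexity for

$$\min_{x\in\mathbb R^d} f(x),\qquad f\in\mathcal F_{\mu,L},\tag{1}$$

where $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Write $\kappa=L/\mu$.

Gradient descent (GD) halves the gradient norm in $O(\kappa)$ iterations, and Nesterov's method [12] does so in $O(\sqrt\kappa\log\kappa)$. On quadratics, full-memory AM is essentially GMRES [18] and needs $O(\sqrt\kappa)$ iterations. On other functions, unmodified AM can cycle [10] or diverge [13], so it is usually damped, regularized or restarted.

Wei, Bao and Liu [19] introduced Stochastic Anderson Mixing (SAM), which combines a damped projection, a new regularizer and a positive definiteness check. They also considered a Tikhonov-regularized variant (RAM) and a preconditioned variant. Their guarantees for SAM have the same order as those of stochastic GD, and they point to the relation with GMRES to explain its better performance in practice. This raises the question of whether a sharper analysis, or a better choice of parameters, could give an accelerated guarantee at least for the noiseless problem (1).

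We answer this question negatively. Each bound below counts the iterations needed to halve the gradient norm, and holds for adaptive deterministic choices of the parameters.

1. Classical AM and RAM need $\Omega(\kappa/\log^3\kappa)$ iterations when the mixing parameter is nonincreasing. Memory, restarts, column selection, damping and the Tikhonov weight are arbitrary. This is our main result. (See Theorem 1.)
2. SAM needs $\Omega(\kappa)$ iterations, for every memory and every regularization weight. In the noiseless case, the complexity bound of [19] is therefore tight already on strongly convex functions of two variables. (See Theorem 2.)
3. Preconditioned mixing needs $\Omega(\kappa)$ iterations for every nonscalar preconditioner, with a constant depending only on its condition number. (See Theorem 3.)
4. Without its positive definiteness check, SAM still needs $\Omega(\kappa)$ iterations for each fixed memory, if the mixing parameter is of order $1/L$. (See Theorem 4.)

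## 2 Methodology

### 2.1 Anderson mixing and its variants

Let $r_k=-\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=r_k-r_{k+1}$. At iteration $k$ the method selects a *window* $I_k\subseteq\{0,\dots,k-1\}$ and forms the matrices

$$X_k=[s_l]_{l\in I_k},\qquad R_k=[-y_l]_{l\in I_k}.$$

This includes full memory, sliding windows, restarts and the removal of nearly dependent columns. The update is

$$x_{k+1}=x_k+\beta_kr_k-\alpha_k(X_k+\beta_kR_k)\Gamma_k,\tag{2}$$

with damping parameter $\alpha_k$ and mixing parameter $\beta_k$. The last term is zero if the window is empty. We use the following three variants from [19], where $\dagger$ denotes the pseudoinverse.

**RAM.** The coefficients are

$$\Gamma_k=(R_k^{\mathrm T}R_k+\delta_kI)^\dagger R_k^{\mathrm T}r_k.\tag{3}$$

Classical AM is the case $\delta_k=0$, $\alpha_k=1$.

**SAM.** The penalty is $\delta_k\|X_k\Gamma\|^2$, which gives

$$\Gamma_k=Z_k^\dagger R_k^{\mathrm T}r_k,\qquad Z_k=R_k^{\mathrm T}R_k+\delta_kX_k^{\mathrm T}X_k.\tag{4}$$

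Then $s_k=H_kr_k$, where $H_k=\beta_kI-\alpha_k(X_k+\beta_kR_k)Z_k^\dagger R_k^{\mathrm T}$. The check in [19, Algorithm 1] lowers $\alpha_k$ until $H_k/\beta_k$ is uniformly positive definite. We use only the weaker condition

$$p^{\mathrm T}H_kp\ge0\quad\text{for all }p\in\mathbb R^d.\tag{5}$$

**Preconditioned mixing.** For a symmetric positive definite matrix $M$, the update is

$$x_{k+1}=x_k+\beta_kM^{-1}r_k-\alpha_k(X_k+\beta_kM^{-1}R_k)\Gamma_k.\tag{6}$$

Here we allow $\Gamma_k=W_kR_k^{\mathrm T}r_k$ for any matrix $W_k$, which covers (3) and (4).

### 2.2 Resisting oracles

We construct the objective while the method runs. Starting from $x_0=0$ and $f_0=0$, an oracle observes the step $s_k$, chooses $y_k$, and returns

$$r_{k+1}=r_k-y_k,\qquad f_{k+1}=f_k-\tfrac12\langle r_k+r_{k+1},s_k\rangle.\tag{7}$$

Lemma 1 in the Appendix gives conditions under which these answers are the negative gradients and values of one function in $\mathcal F_{\mu,L}$. Throughout, we put

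$$h=4/L.$$

### 2.3 A multiscale oracle

The oracle for Theorem 1 is easiest to describe with vectors represented as step functions in $L^2[0,1]$. The initial residual is the constant $1$, and $r_k$ remains equal to $1$ on a large set $B_k$. At each iteration the oracle lowers the residual on a small set. The new secant pair then shows high curvature, and AM extrapolates along it by a distance of at most $h$.

Long memory creates a conflict. If every iteration uses a separate set, the extrapolations add up over the window. If all iterations use one growing set, they do not add up. But the residual on that set then decays geometrically, and it no longer supplies the strong convexity required between distant iterates.

Algorithm 1 resolves the conflict with $J\approx\log_2\kappa$ disjoint sets, one for each scale of distance. Divide $(0,\infty)$ into *cells* $((c-1)h,ch]$, $c=1,2,\dots$. The *level* of cell $c$ is the largest $j$ such that $2^j$ divides $c$. The set $\Omega_j$ has weight proportional to $2^j$ and is used about once per distance $2^{j+1}h$.

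> **Algorithm 1: Multiscale resisting oracle**
>
> **Input:** $J=\lceil\log_2\kappa\rceil$, $\nu=192(J+2)/\kappa$, horizon $N$.
>
> **Initialize:** $r_0\equiv1$, $B_0=[0,1]$, $D_0=0$, $\Omega_0=\dots=\Omega_{J-1}=\emptyset$.
>
> **For** $k=0,\dots,N-1$:
>
> 1. Receive $s_k$. Let $t_k$ be its constant value on $B_k$, and put $D_{k+1}=D_k+t_k$.
> 2. Let $j=\ell_k$ be the largest level of a cell that meets $(D_k,D_{k+1}]$.
> 3. Move a piece of $B_k$ into $\Omega_j$ so that $u_k:=r_k\mathbf 1_{\Omega_j}$ has $\|u_k\|^2=\nu2^j$. Let $B_{k+1}$ be the rest of $B_k$.
> 4. Put $\theta_k=t_k/(h+t_k)$ and $y_k=\theta_ku_k$. Answer according to (7).

**Remark 1.** A simpler plan would be to make $R_k^{\mathrm T}r_k=0$ at every iteration, so that AM reproduces GD, as in the linear examples of [6, 9]. With full memory this cannot prove Theorem 1. Suppose it holds with constant $\beta$, and put $a_k=\|r_k\|^2$. Then $\langle r_i,r_j\rangle=a_{\max(i,j)}$ and $a_k$ is nonincreasing. Convexity at each step and strong convexity at $x_0$ give

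$$\beta\sum_{l=1}^{k}a_l\le f(x_0)-f(x_k)\le\beta\sum_{l=0}^{k-1}a_l-\frac\mu2\beta^2k^2a_k .$$

Hence $a_k\le a_0/(1+\mu\beta k^2/2)$. For $\beta$ of order $1/L$, GD itself is accelerated on any such function. A hard instance must therefore let AM extrapolate, and control the result.

## 3 Theory

This section states the lower bounds. The proofs are in the Appendix, and the constants are not optimized.

**Assumption 1.** The method starts at $x_0=0$. The window $I_k$ and the parameters

$$\alpha_k\in[0,1],\qquad\beta_k\in(0,2/L],\qquad\delta_k\ge0$$

are deterministic functions of $\mu$, $L$ and the history $(x_i,f(x_i),\nabla f(x_i))_{i\le k}$.

Some restriction on $\beta_k$ is needed, because long stepsizes accelerate GD without any extrapolation [1].

We call $f$ *$N$-hard* for a method if its iterates satisfy

$$\|\nabla f(x_k)\|>\tfrac12\|\nabla f(x_0)\|\qquad\text{for all }0\le k\le N.$$

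### 3.1 Unlimited memory

**Theorem 1.** *Let RAM satisfy Assumption 1 with nonincreasing $\beta_k$, and let*

$$N=\left\lfloor\frac{\kappa}{2000(\lceil\log_2\kappa\rceil+2)^3}\right\rfloor,\qquad d\ge N+1.$$

*Then some $f\in\mathcal F_{\mu,L}$ is $N$-hard. Every $R_k$ in these $N$ iterations has full column rank.*

**Theorem 2.** *Let SAM satisfy Assumption 1 and condition (5). Let $N=\lfloor\kappa/720\rfloor$ and $d=2$. Then some $f\in\mathcal F_{\mu,L}$ is $N$-hard.*

The convergence theorems of [19] also assume $\delta_k\ge C\beta_k^{-2}$ and $\alpha_k\le\beta_k^{1/2}$. Theorem 2 shows that dropping both assumptions would not give acceleration.

For the preconditioned method, let $\mathcal F^M_{\mu,L}$ be the class of $f$ such that $z\mapsto f(M^{-1/2}z)$ lies in $\mathcal F_{\mu,L}$. For this class, $\kappa$ is the condition number after preconditioning.

**Theorem 3.** *Let $M$ be symmetric with smallest eigenvalue $1$ and largest eigenvalue $\chi>1$. Let method (6) satisfy Assumption 1, and let*

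$$N=\left\lfloor(1-1/\chi)^2\kappa/512\right\rfloor,\qquad d\ge4N.$$

*Then each of $\mathcal F_{\mu,L}$ and $\mathcal F^M_{\mu,L}$ contains an $N$-hard function on which*

$$x_{k+1}=x_k-\beta_kM^{-1}\nabla f(x_k)\qquad\text{for all }k<N.$$

The theorem applies even when $M$ is a rank-one perturbation of the identity. Comparison with Remark 1 shows that preconditioning creates an obstruction that the plain method does not have.

### 3.2 SAM without the positive definiteness check

**Theorem 4.** *Let method (2), (4) satisfy Assumption 1, with $|I_k|\le m$ and $\beta_k\ge b/L$ for some $b\in(0,2]$. Condition (5) is not required. Let*

$$N=\left\lfloor\frac{b\kappa}{2^{15}(m+2)^4}\right\rfloor,\qquad d\ge N+1.$$

*Then some $f\in\mathcal F_{\mu,L}$ is $N$-hard.*

### 3.3 Tightness and scope

The choice $\alpha_k=0$, $\beta_k=1/L$ gives GD, which contracts the gradient norm by $1-1/\kappa$ per iteration. The best worst-case complexity over all admissible rules is therefore $\Theta(\kappa)$ for SAM and $\kappa^{1-o(1)}$ for RAM. Likewise, preconditioned GD halves the gradient norm on $\mathcal F^M_{\mu,L}$ within $\lceil\kappa\ln(2\sqrt\chi)\rceil$ iterations. So Theorem 3 is tight for fixed $\chi$.

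**Remark 2.** Exact gradients satisfy the noise assumption of [19]. In that case, the proof of [19, Theorem 4] gives $\min_k\|\nabla f(x_k)\|^2\le\epsilon$ within $O(L\Delta/\epsilon)$ iterations, where $\Delta=f(x_0)-\min f$. Take the function of Theorem 2 and $\epsilon=\|r_0\|^2/4$. Strong convexity gives $L\Delta/\epsilon\le2\kappa$, so more than $L\Delta/(1440\epsilon)$ iterations are necessary.

**Remark 3.** The hard function depends on the parameter rule, and it need not have a Lipschitz Hessian. The theorems do not cover randomized rules, evaluations at additional trial points, or preconditioners whose shape changes over time.

## 4 Related work

The relation between AM and GMRES is established in [18]. Local convergence for nonlinear problems is studied in [15, 17, 20]. Scieur [14] obtains global rates for a different, cubically regularized scheme under a Lipschitz Hessian assumption.

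The closest negative results are of three kinds. Mai and Johansson [10] show that AM with memory one can cycle on a strongly convex function, and Quartz, Liu and De Sterck [13] prove divergence for every fixed memory $m\ge2$. These examples leave open the complexity of convergent variants with adaptive damping, regularization or restarts. Garner, Lerman and Zhang [6] and Lerman and Zhang [9] construct affine contractions on which AM with a fixed window reproduces the underlying iteration. Theorem 3 uses their orthogonality mechanism, here with unlimited memory on a strongly convex objective. Jia, Shehu and Yao [8] give lower bounds with unlimited memory for the proximal point method on linear monotone problems. None of these linear examples can yield Theorem 1, since full-memory AM is accelerated on every strongly convex quadratic. To our knowledge, no lower bound polynomially larger than $\sqrt\kappa$ was known for adaptively tuned AM on (1).

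Non-acceleration has been proved for the heavy-ball method [7], and worst-case examples for nonlinear conjugate gradient methods appear in [3]. Resisting oracles go back to [11]. We use the interpolation theorem of [16], which was applied to oracle lower bounds in [5]. The dyadic pattern of levels in Algorithm 1 also occurs, as a stepsize schedule, in [1].

## 5 Conclusion

We have shown that adaptive tuning does not carry the quadratic speed-up of AM over to smooth strongly convex functions. Nesterov's method itself has the form (2), with memory one and a constant $\Gamma_k$ [4]. The obstruction therefore lies in how the coefficients are chosen.

We do not know whether the logarithmic factor or the monotonicity of $\beta_k$ can be removed from Theorem 1. We also do not know whether Theorem 4 holds with a constant independent of $m$.

## A Proofs

Each theorem is trivial if $N=0$. We assume $N\ge1$, which in every case implies $\kappa\ge2$.

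### A.1 From oracle answers to a function

**Proposition 1** ([16, Theorem 4]). *Let $0<\mu<L$, and let $(x_i,g_i,f_i)$ be finitely many triples. There is $f\in\mathcal F_{\mu,L}$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ if and only if, for all $i,j$,*

$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac{\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}L\langle g_i-g_j,x_i-x_j\rangle}{2(1-\mu/L)}.$$

**Lemma 1.** *Let $(x_k,r_k,f_k)_{k\le N}$ satisfy (7), and let $\sigma_k\ge\|s_k\|$. Suppose that*

$$\langle y_l,s_k\rangle\ge h\langle y_l,y_k\rangle\ge0\qquad\text{for all }l,k<N,\tag{8}$$

*and that*

$$\sum_{l\in I}\langle y_l,s_k\rangle\ge8\mu\,\sigma_k\sum_{l\in I}\sigma_l\tag{9}$$

*for every $k<N$ and every integer interval $I\subseteq\{0,\dots,N-1\}$ with $k$ as an endpoint. Then some $f\in\mathcal F_{\mu,L}$ has $f(x_k)=f_k$ and $\nabla f(x_k)=-r_k$ for all $k\le N$.*

*If $M\succeq I$ and $\sigma_k\ge\|M^{1/2}s_k\|$, such a function also exists in $\mathcal F^M_{\mu,L}$.*

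*Proof.* Put $g_k=-r_k$. For $i<j$, equation (7) gives

$$\begin{aligned}
f_j-f_i-\langle g_i,x_j-x_i\rangle&=\sum_{i\le l<k<j}\langle y_l,s_k\rangle+\frac12\sum_{i\le k<j}\langle y_k,s_k\rangle,\\
f_i-f_j-\langle g_j,x_i-x_j\rangle&=\sum_{i\le k<l<j}\langle y_l,s_k\rangle+\frac12\sum_{i\le k<j}\langle y_k,s_k\rangle.
\end{aligned}$$

By (8), both expressions are at least $\frac h2\|g_j-g_i\|^2=\frac2L\|g_j-g_i\|^2$. All their terms are nonnegative, so by (9) both are also at least

$$4\mu\sum_{i\le l\le k<j}\sigma_l\sigma_k\ge2\mu\Big(\sum_{i\le k<j}\sigma_k\Big)^2\ge2\mu\|x_j-x_i\|^2.$$

Averaging the two bounds gives $\frac1L\|g_j-g_i\|^2+\mu\|x_j-x_i\|^2$. This dominates the right side in Proposition 1, because $L\ge2\mu$ and $\langle g_j-g_i,x_j-x_i\rangle\ge0$.

For the last claim, apply Proposition 1 to $(M^{1/2}x_k,M^{-1/2}g_k,f_k)$. The two expressions are unchanged, the gradient differences do not grow, and the steps still have norm at most $\sigma_k$. ∎

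Since the method is deterministic, running it on this function reproduces its interaction with the oracle.

The oracles for Theorems 1 and 4 are described in $L^2[0,1]$. Update (2) keeps $s_k$ in $\operatorname{span}(r_0,\dots,r_k)$. The oracle can therefore maintain a linear isometry from this span into $\mathbb R^d$, and extend it whenever it returns a new residual. This needs only $d\ge N+1$. Inequalities between step functions below are pointwise.

### A.2 Classical and Tikhonov-regularized mixing

With $\gamma=-\Gamma_k$, update (2) reads

$$s_k=\beta_kr_k+\alpha_k\sum_{l\in I_k}\gamma_l(s_l-\beta_ky_l).\tag{10}$$

In Algorithm 1, put

$$\pi_l=1-\theta_l=\frac h{h+t_l},\qquad\rho_{l,k}=\prod_{l\le i<k,\ \ell_i=\ell_l}\pi_i\quad(l\le k).$$

An iteration of level $j$ multiplies the residual on $\Omega_j$ by its factor $\pi_i$, and changes it nowhere else. Hence $r_k=\rho_{l,k}u_l$ on the support of $u_l$. For $l\le k$, and for $l\le l'$ with $\ell_l=\ell_{l'}=j$, it follows that

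$$\langle u_l,r_k\rangle=\nu2^j\rho_{l,k},\qquad\langle u_l,u_{l'}\rangle=\nu2^j\rho_{l,l'}.\tag{11}$$

Vectors $u_l$ of different levels have disjoint supports.

The next lemma shows that RAM extrapolates only forwards, and by at most $h$ per level.

**Lemma 2.** *Suppose Algorithm 1 has completed iterations $0,\dots,k-1$, with $t_l>0$ and $\ell_l<J$. For every window $I_k$ and every $\delta_k\ge0$, the matrix $R_k$ has full column rank, and the coefficients (3) satisfy*

$$\gamma_l\ge0,\qquad\sum_{l\in I_k}\gamma_lt_l\le Jh.$$

*Proof.* The normal equations split by level. Fix a level $j$, and let $l_1<\dots<l_n$ be its indices in $I_k$. Let $K$ be the symmetric matrix with $K_{pq}=\rho_{l_p,l_q}$ for $p\le q$.

This is the covariance matrix of a Gaussian Markov chain with unit variances and consecutive correlations $\varrho_p=\rho_{l_p,l_{p+1}}\in(0,1)$. So $K$ is positive definite, which proves the rank claim, and

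$$z^{\mathrm T}K^{-1}z=z_1^2+\sum_{p<n}\frac{(z_{p+1}-\varrho_pz_p)^2}{1-\varrho_p^2}.$$

In particular, the off-diagonal entries of $K^{-1}$ are nonpositive.

Put $c_p=\gamma_{l_p}\theta_{l_p}$ and $\Lambda=\operatorname{diag}\big(\delta_k/(\nu2^j\theta_{l_p}^2)\big)$. By (11), the normal equations are

$$(K+\Lambda)c=(\rho_{l_p,k})_{p\le n}=\rho_{l_n,k}Ke_n.\tag{12}$$

If $\delta_k=0$, then $c=\rho_{l_n,k}e_n\ge0$. Otherwise $v=\Lambda c$ satisfies $Av=\rho_{l_n,k}e_n\ge0$, where $A=\Lambda^{-1}+K^{-1}$ is positive definite with nonpositive off-diagonal entries. The negative part $v_-$ of $v$ then satisfies

$$0\le v_-^{\mathrm T}Av\le-v_-^{\mathrm T}Av_-.$$

Thus $v_-=0$, and again $c\ge0$.

The first row of (12) now gives $\sum_pc_p\rho_{l_1,l_p}\le\rho_{l_1,k}$. Equivalently, $\sum_pc_p/\rho_{l_p,k}\le1$. Since $\rho_{l_p,k}\le\pi_{l_p}$,

$$\sum_p\gamma_{l_p}t_{l_p}=h\sum_p\frac{c_p}{\pi_{l_p}}\le h.$$

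Summing over the $J$ levels completes the proof. ∎

**Lemma 3.** *Under the hypotheses of Theorem 1, Algorithm 1 is well defined for $N$ iterations. For all $k<N$,*

$$\beta_k\le t_k\le(J+1)h,\qquad t_kr_k\le s_k\le t_k,\qquad|B_{k+1}|>\tfrac14.\tag{13}$$

*Proof.* We use induction on $k$. The residuals constructed so far satisfy $0\le r_k\le\dots\le r_0=1$.

*The step.* On $B_k$ we have $r_k=1$, and also $s_l=t_l$ and $y_l=0$ for $l<k$. By (10), $s_k$ is constant there, with value

$$t_k=\beta_k+\alpha_k\sum_{l\in I_k}\gamma_lt_l.$$

Lemma 2 and $\beta_k\le h/2$ give the first claim. For $l<k$ we have $\beta_k\le\beta_l\le t_l$, so

$$t_l\ \ge\ s_l-\beta_ky_l\ \ge\ t_l(r_l-y_l)\ =\ t_lr_{l+1}\ \ge\ t_lr_k.$$

The coefficients in (10) are nonnegative, and the second claim follows.

*The level.* The steps so far meet only the first $N(J+1)$ cells. As $N(J+1)<\kappa\le2^J$, we have $\ell_k<J$.

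*The available measure.* The first iteration of level $j$ requests measure $\nu2^j$ in line 3. A later one requests

$$\nu2^j(1-\pi_l^2)\le2\nu2^j\theta_l,$$

where $l$ is the preceding iteration of that level.

Consider the intervals $(D_l,D_{l+1}]$ that meet a given cell. At most two of them are not contained in the cell, and the others have total length at most $h$. Since $\theta_l\le\min\{1,t_l/h\}$, their values $\theta_l$ sum to at most $3$.

Among the first $N(J+1)$ cells, the number of level $j$ is $n_j\le N(J+1)/2^j$. If $n_j=0$, level $j$ requests nothing. Otherwise its requests up to and including iteration $k$ total at most

$$\nu2^j(1+6n_j)\le7\nu N(J+1).$$

The total over all levels is at most

$$7\nu NJ(J+1)\le1344(J+2)^3N/\kappa<\tfrac34.$$

So line 3 can be carried out, and $|B_{k+1}|>1/4$. ∎

**Proof of Theorem 1.** By Lemma 3, $\|r_k\|^2\ge|B_k|>1/4$ for all $k\le N$, while $\|r_0\|=1$. The rank claim is in Lemma 2. It remains to verify Lemma 1 with $\sigma_k=t_k$.

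Condition (8) follows from $y_l\ge0$ and $s_k\ge t_kr_k\ge t_ku_k\ge hy_k$.

For (9), we use

$$\pi_l\ge\frac1{J+2},\qquad\theta_l=\frac{\pi_lt_l}h,\qquad\frac\nu{J+2}=48\mu h.$$

*Intervals that start at $k$.* For $l\ge k$ we have $r_k\ge u_l$. Hence

$$\langle y_l,s_k\rangle\ge t_k\theta_l\|u_l\|^2\ge t_k\theta_l\nu\ge48\mu t_kt_l,$$

and (9) holds term by term.

*Intervals that end at $k$.* Let $I=\{i,\dots,k\}$ and $S=\sum_{l\in I}t_l$. Let $S_j$ be the part of this sum coming from iterations of level $j$. Define $\phi(t)=t/(h+t)$, which is increasing and subadditive on $[0,\infty)$.

Since $s_k\ge t_kr_{k+1}$, equation (11) gives

$$\begin{aligned}
\sum_{l\in I,\ \ell_l=j}\langle y_l,s_k\rangle
&\ge t_k\nu2^j\sum_{l\in I,\ \ell_l=j}\pi_l\,(1-\pi_l)\prod_{l<p\le k,\ \ell_p=j}\pi_p\\
&\ge48\mu h\,t_k2^j\Big(1-\prod_{l\in I,\ \ell_l=j}\pi_l\Big)\\
&\ge48\mu h\,t_k2^j\phi(S_j).
\end{aligned}$$

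The second line bounds the first factor $\pi_l$ from below and telescopes the rest. The third uses $\prod_l(1+t_l/h)\ge1+S_j/h$. Thus (9) follows once we show

$$\sum_j2^j\phi(S_j)\ge\frac S{6h}.\tag{14}$$

If $S<2h$, the left side is at least $\phi(S)\ge S/(3h)$.

If $S\ge2h$, the interval $(D_i,D_{k+1}]$ contains $n\ge\lfloor S/h\rfloor-1\ge1$ consecutive whole cells. Choose $j_0$ with $2^{j_0}\le n<2^{j_0+1}$. Then

$$2^{j_0}\ge\frac{n+1}2\ge\frac S{3h}.$$

One of these cells has level at least $j_0$. The iterations that cover it belong to $I$, have level at least $j_0$, and have total length at least $h$. Therefore

$$\sum_j2^j\phi(S_j)\ge2^{j_0}\phi\Big(\sum_{j\ge j_0}S_j\Big)\ge2^{j_0}\phi(h)\ge\frac S{6h}.$$

This proves (14) and the theorem. ∎

### A.3 SAM with the positive definiteness check

Here the oracle imitates a nonsymmetric linear map along the trajectory. The check then forces every step to be short.

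**Proof of Theorem 2.** Put $c=20\mu$, $\eta=40/\kappa$, $w=(1,1)^{\mathrm T}$ and $r_0=e_1$. Then $\beta_kc\le\eta$ and $6N\eta\le1/3$. Let $t_k$ be the first coordinate of $s_k$. The oracle answers with

$$y_k=ct_kw.$$

For $0\le k\le N$, define the convex cones

$$C_k=\{z\in\mathbb R^2:\ z_1\ge0,\ z_2\le0,\ z_1\ge(1-6k\eta)(z_1-z_2)\}.$$

They increase with $k$ and contain $e_1$. We prove by induction that

$$s_k\in C_k,\qquad0<t_k\le6\beta_k.\tag{15}$$

This is clear for $k=0$. Suppose it holds at all indices below $k\ge1$. Then

$$r_k=(1-\tau,-\tau)^{\mathrm T},\qquad\tau=c\sum_{l<k}t_l\le6k\eta\le\tfrac13,$$

and so $r_k\in C_k$. Since $R_k=-cwe_1^{\mathrm T}X_k$, we have

$$H_k=\beta_kI+\xi'w^{\mathrm T},\qquad\xi'=\xi-\beta_kc\,\xi_1w,\qquad\xi=\alpha_kc\,X_kZ_k^\dagger X_k^{\mathrm T}e_1.$$

Moreover, $Z_k=X_k^{\mathrm T}QX_k$ with $Q=2c^2e_1e_1^{\mathrm T}+\delta_kI$.

We claim that $\xi\in C_{k-1}$. An empty window gives $\xi=0$. Otherwise there are three cases.

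- If $\delta_k=0$, then $Z_k$ has rank one and its range is spanned by $X_k^{\mathrm T}e_1$. So $\xi$ is a nonnegative multiple of $\sum_{l\in I_k}t_ls_l$.
- If $\delta_k>0$ and $X_k$ has rank two, then $X_kZ_k^\dagger X_k^{\mathrm T}=Q^{-1}$. So $\xi$ is a nonnegative multiple of $e_1$.
- If $\delta_k>0$ and $X_k$ has rank one, then $X_kZ_k^\dagger X_k^{\mathrm T}=s_ls_l^{\mathrm T}/(s_l^{\mathrm T}Qs_l)$ for any $l\in I_k$. So $\xi$ is a nonnegative multiple of $s_l$.

Passing from $\xi$ to $\xi'$ multiplies the first coordinate by $1-\beta_kc\ge1-\eta$. It preserves the difference of the coordinates and keeps the second one nonpositive. Hence $\xi'\in C_k$, and

$$s_k=H_kr_k=\beta_kr_k+(1-2\tau)\xi'\in C_k.$$

Now apply (5) with $p=(-1,2)^{\mathrm T}$:

$$0\le p^{\mathrm T}H_kp=5\beta_k-\xi_1+2\xi_2-\beta_kc\,\xi_1\le5\beta_k-\xi_1.$$

Therefore $0<t_k\le\beta_k+\xi_1\le6\beta_k$, which proves (15).

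Every $z\in C_N$ has $|z_2|\le z_1/2$. With $\sigma_k=\sqrt5\,t_k/2$, this gives $\|s_k\|\le\sigma_k$ and

$$\langle y_l,s_k\rangle\ge10\mu t_lt_k=8\mu\sigma_l\sigma_k.$$

Also $h\langle y_l,y_k\rangle=3200\mu t_lt_k/\kappa\le10\mu t_lt_k$, because $\kappa\ge720$. So Lemma 1 applies. Finally, $\|r_k\|\ge2/3$ for all $k\le N$, while $\|r_0\|=1$. ∎

### A.4 Preconditioned mixing

**Proof of Theorem 3.** Put $P=M^{-1}$ and $\omega=1-1/\chi$. Let $e_+$ and $e_-$ be unit eigenvectors of $P$ with eigenvalues $1$ and $1-\omega$. Set $a=(e_++e_-)/\sqrt2$ and $b=(e_+-e_-)/\sqrt2$, so that

$$Pa=(1-\omega/2)a+(\omega/2)b.$$

*Choice of a basis.* The orthogonal complement of $\operatorname{span}(a,b)$ is $P$-invariant and has dimension at least $4N-2$. Let $\lambda$ be a median eigenvalue of $P$ on it. From an orthonormal eigenbasis of this complement, take $2N-2$ disjoint pairs, each with one eigenvalue at most $\lambda$ and one at least $\lambda$. In the plane of each pair, choose a unit vector with Rayleigh quotient $\lambda$.

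Together with $a$ and $b$, these vectors span a space $E$ of dimension $2N$. If $\Pi$ is the orthogonal projector onto $\operatorname{span}(a,b)$, then

$$z^{\mathrm T}Pz'=\lambda\langle z,z'\rangle+(\Pi z)^{\mathrm T}(P-\lambda I)\Pi z'\qquad(z,z'\in E).\tag{16}$$

Choose an orthonormal basis $(a_l,b_l)_{0\le l<N}$ of $E$ with $\sum_la_l=\sqrt N\,a$ and $\sum_lb_l=\sqrt N\,b$.

*The oracle.* Start with $r_0=\sqrt N\,a$. Once the method has chosen $\beta_k$, put

$$\theta_k=\frac{\omega L\beta_k}{16}\le\frac\omega8,\qquad u_k=\theta_ka_k+\sqrt{1-\theta_k^2}\,b_k,\qquad y_k=\theta_ku_k.$$

The $u_l$ are orthonormal and $\langle u_l,r_0\rangle=\theta_l$. Hence $\langle u_l,r_k\rangle=0$ for all $l<k$. It follows that $R_k^{\mathrm T}r_k=0$ for every window, and so $s_k=\beta_kPr_k$. Moreover,

$$\|r_k\|^2=N-\sum_{l<k}\theta_l^2\ge\tfrac{63}{64}\|r_0\|^2.$$

*Interpolation.* We have

$$\langle u_l,Pr_0\rangle\ge\frac\omega2\Big(\theta_l+\sqrt{1-\theta_l^2}\Big)\ge\frac\omega2.$$

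Since $\|\Pi u_l\|^2=1/N$ and $\|P-\lambda I\|\le1$, equation (16) gives $|u_l^{\mathrm T}Pu_i|\le\mathbf 1_{\{l=i\}}+1/N$. Therefore $\langle u_l,Pr_k\rangle\ge\omega/2-2\cdot\omega/8=\omega/4$ for all $l,k$, and

$$\langle y_l,s_k\rangle\ge\frac{\omega^2L}{64}\beta_l\beta_k.$$

For $l=k$ the right side equals $h\|y_k\|^2$. Distinct $y_l$ are orthogonal, so (8) holds. Take $\sigma_k=\sqrt N\beta_k\ge\|M^{1/2}s_k\|\ge\|s_k\|$. Then (9) holds term by term, because $8\mu N\le\omega^2L/64$. Both parts of Lemma 1 apply. ∎

### A.5 SAM with bounded memory and no check

**Proof of Theorem 4.** We again work in $L^2[0,1]$, with $r_0\equiv1$ and $B_0=[0,1]$. Put $\nu=256/\kappa$.

Given $s_k$, let $t_k$ be its constant value on $B_k$, and set $\pi_k=h/(h+t_k)$ and $\theta_k=1-\pi_k$. The oracle chooses a piece $A_k\subseteq B_k$ of measure $\nu/\pi_k^2$, and puts

$$y_k=\theta_k\mathbf 1_{A_k},\qquad B_{k+1}=B_k\setminus A_k.$$

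We prove by induction that

$$0<t_k\le(m+1)h,\qquad\tfrac12t_kr_k\le s_k\le2t_k.\tag{17}$$

Suppose (17) holds at all indices below $k\le N$. Then $r_k\ge1/(m+2)$ pointwise, and the total measure $\varepsilon$ requested so far satisfies

$$\varepsilon\le N\nu(m+2)^2\le\frac b{128(m+2)^2}<\frac12.\tag{18}$$

In particular, the required pieces exist. If $I_k$ is empty, (17) is immediate at index $k$, so assume it is not.

*The coefficients.* Let $\gamma=-\Gamma_k$ and $z_l=\gamma_lt_l/h$ for $l\in I_k$. Up to an additive constant, the objective minimized by (4) is

$$\nu\|\mathbf 1-z\|^2+\delta_kh^2z^{\mathrm T}Gz,\qquad G=(1-\varepsilon)\mathbf 1\mathbf 1^{\mathrm T}+E.$$

Here $E$ is the Gram matrix of the functions $s_l/t_l$ restricted to the complement of $B_k$. It is positive semidefinite, with entries in $[0,4\varepsilon]$.

With $\lambda=\delta_kh^2/\nu$, the minimizer solves $(I+\lambda G)z=\mathbf 1$. Hence $\tau:=\mathbf 1^{\mathrm T}z$ lies in $(0,m]$. Also

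$$\tau=z^{\mathrm T}(I+\lambda G)z\ge\lambda\tau^2/2,$$

so $\lambda\tau\le2$.

Write $z=\bar z+\zeta$, where $\bar z=\tau\mathbf 1/|I_k|$ and $\mathbf 1^{\mathrm T}\zeta=0$. Multiplying the linear system by $\zeta^{\mathrm T}$ gives

$$\|\zeta\|^2\le-\lambda\zeta^{\mathrm T}E\bar z\le8\varepsilon\|\zeta\|_1.$$

Since $\|\zeta\|_1^2\le m\|\zeta\|^2$, we obtain $\|\zeta\|_1\le8m\varepsilon$. By (18) and $\beta_k\ge b/L$,

$$2h\|\zeta\|_1\le\frac{\beta_k}{2(m+2)}\le\frac12\beta_kr_k.\tag{19}$$

*The step.* By (10),

$$s_k=\beta_kr_k+\alpha_k\sum_{l\in I_k}z_lq_l,\qquad q_l=\frac h{t_l}s_l-\beta_k\pi_l\mathbf 1_{A_l}.$$

We have $hr_k/2\le q_l\le2h$. On $A_l$ this follows from $s_l=t_l$ and $\beta_k\le h/2$. Elsewhere it follows from the induction hypothesis and $r_l\ge r_k$.

On $B_k$ we have $q_l=h$, so $t_k=\beta_k+\alpha_kh\tau\in(0,(m+1)h]$. Splitting $z=\bar z+\zeta$ and using (19) gives

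$$\tfrac12(\beta_k+\alpha_kh\tau)r_k\le s_k\le\tfrac32\beta_k+2\alpha_kh\tau.$$

This proves (17).

*Interpolation.* Condition (8) holds because all $s_k$ and $y_l$ are nonnegative, the sets $A_l$ are disjoint, and $s_k=t_k\ge h\theta_k$ on $A_k$. For all $l$ and $k$ we have $r_k\ge\pi_l$ on $A_l$, so

$$\langle y_l,s_k\rangle\ge\frac\nu{\pi_l^2}\,\theta_l\,\frac{t_k\pi_l}2=\frac{\nu t_lt_k}{2h}=32\mu t_lt_k.$$

Thus (9) holds with $\sigma_k=2t_k$, and Lemma 1 applies. Finally, (18) gives $\|r_k\|^2\ge|B_k|>1/2$ for all $k\le N$. ∎
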